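\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Extending Hopf's formula to inverse-convex parabolic equations:
a tagged pedestrian approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{tagged pedestrian} is a controlled backward stochastic differential
equation (BSDE): it must be at its target at a given time. This paper shows
that such control problems extend Hopf's formula to state-dependent,
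degenerate and fully nonlinear parabolic equations. Under Lipschitz-type
conditions, and for convex terminal data of quadratic growth, the viscosity
solution is the value of a one-player BSDE control problem whenever the
operator is inverse-convex in the sense of Alvarez, Lasry and Lions. No
convexity in the gradient is required. Inverse convexity is also necessary
for a formula of this form. For first-order and viscous Hamilton--Jacobi
equations, it only asks that the Hamiltonian be convex in the state.

The duality turns the acceleration noise of the tagged pedestrian model into
viscosity. Suppose that the energy cost is quadratic, the initial cost is
smooth and convex, and the position cost is smooth and Lipschitz but possibly
non-convex. Then, on every horizon, any nonzero noise level gives a unique
optimal control, makes the maximum principle sufficient and makes gradient
descent converge globally. The mean-field type game between two such noisy
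crowds, one tagged and one ordinary, has a Nash equilibrium if they interact
smoothly through their laws and each cost is convex in the crowd's own law.
Without the noise, an optimal control need not exist.

\medskip
\noindent\textbf{MSC 2020: 35F21, 49L25, 49N15, 60H10, 91A16, 93E20}

\noindent\textbf{Keywords: Hopf formula; non-convex Hamilton--Jacobi
equations; backward stochastic differential equations; mean-field type games;
pedestrian dynamics; regularization by noise}
\end{abstract}

\section{Introduction}

In the model of Aurell and Djehiche \cite{AD}, a tagged pedestrian has a
prescribed final position and a free initial position. Its path solves a
BSDE, so it has a velocity and also a martingale part. Optimal and equilibrium
velocities satisfy a maximum principle, which is shown in \cite{AD} to be
sufficient under convexity assumptions. An obstacle, or a place to be avoided,
makes the cost non-convex in position. It is then unclear whether a best
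control exists, whether the maximum principle identifies it, and how it can be
computed.

This paper studies these questions through the Legendre transform of the
optimal cost. The transform solves a Hamilton--Jacobi equation in which the
position of the pedestrian is the \emph{gradient} variable, so a non-convex
environment gives a non-convex Hamiltonian. The relation can be read in both
directions. It gives a one-player formula for equations that are usually
represented by two-player games, and it makes parabolic regularity available
for the pedestrian problem.

\subsection{Related work}

\subsubsection{Optimal control and games of backward systems}

Duality for convex stochastic control goes back to Bismut \cite{Bi}.
Linear-quadratic control of mean-field BSDEs is solved in \cite{LSX}. Recent
work includes maximum principles and verification theorems for heterogeneous
forward-backward systems \cite{SZ}, and mean-field games with terminal
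constraints \cite{CDV}. Dynamic programming for controlled BSDEs, with the
martingale integrand treated as a forward control, is developed in \cite{KMZ}.

Forward-backward systems with non-degenerate forward noise can be solved on
any horizon by means of a decoupling field \cite{MPY,De}. The optimality
system of a tagged pedestrian does not at first sight belong to this class. In
the examples of \cite{AD} its forward component, the adjoint process, has no
noise, and the initial value of that component depends on the solution.

\subsubsection{Hopf formulas}

If $g$ is convex, the solution of $\partial_tW+H(\nabla W)=0$, $W(T,\cdot)=g$,
is
\begin{equation}\label{eq:hopf0}
W(t,p)=\sup_y\,\{p\cdot y-g^*(y)+(T-t)H(y)\},
\end{equation}
whether or not $H$ is convex \cite{Ho,BE,LR}. Rockafellar and Wolenski
\cite{RW} treat state-dependent Hamiltonians that are convex in one variable
and concave in the other. Chow, Darbon, Osher and Yin \cite{CDOY} proposed
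state-dependent formulas built on deterministic characteristics, and
\cite{LY} proves a version for control problems under convexity assumptions.
Evans \cite{Ev} gives envelope representations for non-convex equations, in
terms of measures obtained from the solution itself.

Martingales are known to enter in several special cases. They appear in
Krasovskii's stochastic program method for linear-convex games \cite{KK}.
Laraki \cite{La} links \eqref{eq:hopf0} to games with incomplete information,
and Cardaliaguet and Rainer \cite{CR} represent such games by optimization
over martingales. Their result corresponds to Hamiltonians $H(t,\nabla W)$ and
is the closest first-order precedent for this paper. In second order,
martingale duals are known for the heat equation \cite{BBHK}, for suprema of
constant-coefficient diffusion operators \cite{Ge}, and in problems with
quadratic structure \cite{Mo,HL}.

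Alvarez, Lasry and Lions \cite{ALL} introduced condition (C) below to prove
that viscosity solutions are convex. It is a familiar computation that, under
(C), the Legendre transform of a smooth and uniformly convex solution solves a
Bellman equation. That computation says nothing at kinks or on flat pieces,
and for first-order equations it suggests a deterministic formula that is
false in general (Section~\ref{sec:ex1}).

\subsection{Paper contribution and outline}

The main result is Theorem~\ref{thm:hopf}. Within the Lipschitz-type class
(A), it identifies the parabolic equations that have a one-player Hopf formula
for convex data: they are exactly those satisfying (C). The formula is a
tagged pedestrian problem with an explicit running cost. It allows state
dependence, non-convex dependence on the gradient and degenerate, fully
nonlinear diffusion at the same time.

Theorems~\ref{thm:control} and \ref{thm:game} concern the dynamics simulated
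in \cite{AD}, with quadratic energy cost and nonzero acceleration noise. For
smooth Lipschitz position costs and a smooth convex initial cost, they give
existence and a sufficient maximum principle without convexity in position. In
the game, the crowds interact through their laws, and convexity in each
crowd's own law is required. For a single pedestrian there is also a globally
convergent iteration, which addresses part of the request in \cite{AD} for
solvers beyond the linear-quadratic case.

Section~\ref{sec:model} presents the model and the results.
Section~\ref{sec:examples} contains examples, and
Section~\ref{sec:conclusions} discusses limitations. Background material and
proofs are collected in the appendices.

\section{The tagged pedestrian model and its dual}\label{sec:model}

\subsection*{List of symbols}
\begin{itemize}\itemsep0pt
\item[] $T\in(0,\infty)$, $d\ge1$ -- horizon and dimension.
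\item[] $\jp{p}=(1+|p|^2)^{1/2}$ -- quadratic growth means a bound by
$C\jp{p}^2$ in absolute value.
\item[] $\mathbb S^d$ -- symmetric $d\times d$ matrices; $M>0$ means positive
definite.
\item[] $M[z]=\tr(z^\top Mz)$, $|z|=I[z]^{1/2}$,
$|z|_*=\tr\big((zz^\top)^{1/2}\big)$ -- for $z\in\R^{d\times d}$.
\item[] $g^*(y)=\sup_p\{p\cdot y-g(p)\}$ -- the Legendre transform.
\item[] $\|\cdot\|$ -- the norm of $L^2(\Omega)$ for random variables and of
$L^2(dt\otimes d\mathbb P)$ for processes.
\item[] $\mathcal P_1$ -- laws on $\R^d$ with a first moment, with the
$1$-Wasserstein distance.
\end{itemize}

\subsection{Pedestrian dynamics}

Let $B$ be a $d$-dimensional Brownian motion. A \emph{plan} from time $t$ is a
square-integrable target $\xi$ together with a square-integrable progressive
velocity $v$, both in the augmented filtration of $(B_s-B_t)_{t\le s\le T}$.
The corresponding path solves
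\begin{equation}\label{eq:plan}
dY_s=v_s\,ds+Z_s\,dB_s,\quad s\in[t,T],\qquad Y_T=\xi .
\end{equation}
Its initial position $Y_t=\E[\xi-\int_t^Tv_s\,ds]$ is deterministic.

\subsection{Pedestrian preferences}

Preferences are first derived from a given parabolic equation. They are then
specialized to the setting of \cite{AD}.

\subsubsection{The Hopf formula}

Consider the terminal value problem
\begin{equation}\label{eq:pde}
\partial_tW+F(t,p,\nabla W,\nabla^2W)=0\quad\text{in }(0,T)\times\R^d,
\qquad W(T,\cdot)=g,
\end{equation}
where $F:[0,T]\times\R^d\times\R^d\times\mathbb S^d\to\R$. Two conditions are
used.
\begin{itemize}
\item[(A)] $F$ is nondecreasing in its matrix argument and, for some $K$,
\begin{align*}
|F(t,p,y,A)-F(t,p',y,A)|&\le K(1+|p|+|p'|+|y|)\,|p-p'|,\\
|F(t,p,y,A)-F(t',p,y',A')|&\le K(1+|p|)\big(|t-t'|^{1/2}+|y-y'|\big)+K|A-A'|.
\end{align*}
\item[(C)] For each $(t,y)$, the map $(p,M)\mapsto F(t,p,y,M^{-1})$ is convex
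on $\R^d\times\{M>0\}$.
\end{itemize}
Condition (C) is called \emph{inverse convexity}. It does not restrict the
dependence on the gradient $y$. Associate with $F$ the running cost
\begin{equation}\label{eq:L}
L(t,y,v,z)=\sup_{p\in\R^d,\ M>0}
\Big\{-p\cdot v-\tfrac12M[z]-F(t,p,y,M^{-1})\Big\}.
\end{equation}
It may be infinite. The choice $p=0$, $M=I$ shows that
\begin{equation}\label{eq:Llower}
L(t,y,v,z)\ge-C(1+|y|^2+|v|^2+|z|^2),
\end{equation}
so every plan has a well-defined cost in $(-\infty,\infty]$. The following
theorem is proved in Appendix~\ref{app:hopf}.

\begin{theorem}\label{thm:hopf}
Let \textup{(A)} hold.
\begin{itemize}
\item[(i)] If \textup{(C)} holds and $g$ is convex with quadratic growth, then
\eqref{eq:pde} has exactly one continuous viscosity solution of quadratic
growth, and
\begin{equation}\label{eq:hopf}
W(t,p)=\sup_{(\xi,v)}\Big\{p\cdot Y_t-
\E\Big[g^*(Y_T)+\int_t^TL(s,Y_s,v_s,Z_s)\,ds\Big]\Big\},
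\end{equation}
where the supremum is over all plans from time $t$.
\item[(ii)] Conversely, let $L$ be any Borel function satisfying
\eqref{eq:Llower}. Suppose that \eqref{eq:hopf} defines a continuous viscosity
solution of \eqref{eq:pde} of quadratic growth, for every convex quadratic
polynomial $g$ and with any $\tau\in(0,T]$ in place of $T$. Then \textup{(C)}
holds.
\end{itemize}
\end{theorem}

For $g(p)=p\cdot y_T$, the term $g^*(Y_T)$ is the hard terminal condition
$Y_T=y_T$ of \cite{AD}. For Hamilton--Jacobi equations the theorem takes the
following form.

\begin{corollary}\label{cor:HJ}
Let $F=H(t,p,y)+\frac{\lambda^2}{2}\tr A$ satisfy \textup{(A)}, where
$\lambda\in\R$ may be zero. Then \textup{(C)} holds if and only if $H$ is
convex in $p$. In that case \eqref{eq:hopf} holds, for convex $g$ of quadratic
growth, with
\[
L(t,y,v,z)=\sup_p\{-p\cdot v-H(t,p,y)\}-|\lambda|\,|z|_* .
\]
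\end{corollary}

Indeed, $\tr M^{-1}$ is convex in $M$. Moreover
$M[z]+\lambda^2\tr M^{-1}\ge2|\lambda|\tr(O^\top z)$ for every orthogonal $O$,
and the resulting bound $2|\lambda||z|_*$ is approached by positive multiples
of $(zz^\top+\epsilon I)^{-1/2}$.

\begin{remark}
The second-order term becomes a reward for volatility. If $H=H(t,y)$, the
payoff of each plan is affine in $(p,|\lambda|,H)$. The solution is therefore
a convex function of the Hamiltonian. For $H=\zeta(t)|y|^2$ with $\zeta\ge0$,
this is the type of convexity found by Auffinger and Chen \cite{AC} for the
Parisi equation.
\end{remark}

\begin{remark}
On a short horizon, convexity of $H$ in $p$ can be dropped. Let $H(p,y)$ be
Lipschitz and $C^2$, with Hessian bounded by $\Lambda>0$ in operator norm. Let
$g+\frac{k_0}2|\cdot|^2$ be convex with quadratic growth, $k_0\ge0$. Put
$N=\Lambda(1+(k_0+1)^2)$ and $k(t)=k_0+N(T-t)$. Then $W+\frac12k(t)|p|^2$
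solves the equation with Hamiltonian
\[
H(p,y-k(t)p)+\tfrac N2|p|^2-\tfrac12\lambda^2d\,k(t).
\]
This is convex in $p$ if $T\le1/N$, and Corollary~\ref{cor:HJ} applies.
\end{remark}

\subsubsection{Optimal control under acceleration noise}

Let the filtration $(\F_t)$ now be generated by an initial $\sigma$-field
$\F_0$ and two $d$-dimensional Brownian motions $B$ and $B^x$, all three
independent. Controls are square-integrable progressive processes in $\R^d$.
As in \cite[Section~3]{AD}, the tagged moves according to
\begin{equation}\label{eq:tagged}
dY_t=(u_t+\lambda B_t)\,dt+Z_t\,dB_t+Z^x_t\,dB^x_t,\qquad
Y_T=y_T\in L^2(\F_0),
\end{equation}
where $\lambda B$ is the \emph{acceleration noise}. It minimizes
\begin{equation}\label{eq:J}
J(u)=\E\Big[\int_0^T\Big(\tfrac12|u_t|^2+f(t,Y_t)\Big)dt+h(Y_0)\Big].
\end{equation}
\begin{itemize}
\item[(B)] The functions $f$ and $\nabla f$ are $K$-Lipschitz in $y$, and $f$
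is $\frac12$-H\"older in $t$ uniformly in $y$. The function $h$ is convex and
$\nabla h$ is $K$-Lipschitz.
\end{itemize}
A perturbation $w$ of $u$ changes $Y_t$ by $-\E[\int_t^Tw_s\,ds\,|\,\F_t]$.
Hence $J$ has the Lipschitz gradient
\begin{equation}\label{eq:grad}
\nabla J(u)=u-q,\qquad q_t=\nabla h(Y_0)+\int_0^t\nabla f(s,Y_s)\,ds .
\end{equation}
The process $q$ is the adjoint process of \cite{AD}, and the maximum principle
is the equation $u=q$.

In terms of the total velocity $v=u+\lambda B$, integration by parts gives
$0=\E[Y_T\cdot B_T]=\E\int_0^T(v_t\cdot B_t+\tr Z_t)\,dt$. Therefore
\begin{equation}\label{eq:energy}
\tfrac12\|u\|^2=\E\int_0^T\Big(\tfrac12|v_t|^2+\lambda\tr Z_t\Big)dt
+\tfrac14\lambda^2dT^2 .
\end{equation}
Comparison with Corollary~\ref{cor:HJ} suggests that acceleration noise is
viscosity in the dual equation
\begin{equation}\label{eq:dual}
\partial_tW+\tfrac{\lambda^2}{2}\Delta W+\tfrac12|p|^2=f(t,\nabla W),\qquad
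W(T,p)=p\cdot y_T .
\end{equation}
The next theorem confirms this. It is proved in Appendix~\ref{app:control}.

\begin{theorem}\label{thm:control}
Let \textup{(B)} hold and let $\lambda\ne0$. There is $C=C(K,T,d,\lambda)$
such that
\begin{equation}\label{eq:error}
\|u-u'\|\le C\big(\|\nabla J(u)\|+\|\nabla J(u')\|\big)
\end{equation}
for all controls $u,u'$. Moreover:
\begin{itemize}
\item[(i)] There is a unique optimal control $\hat u$, and no other control
satisfies the maximum principle.
\item[(ii)] If $\Lambda$ is a Lipschitz constant of $\nabla J$, the iteration
$u^{n+1}=u^n-\Lambda^{-1}\nabla J(u^n)$ converges geometrically to $\hat u$
from every initial control.
\item[(iii)] The optimal path is $\hat Y_t=\nabla W(t,-\hat u_t-\lambda B_t)$,
where $W$ solves \eqref{eq:dual}. If $y_T$ is deterministic, then
\begin{equation}\label{eq:value}
\inf_uJ(u)=\tfrac14\lambda^2dT^2-\min_p\{W(0,p)+h^*(-p)\}.
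\end{equation}
Formula \eqref{eq:value} also holds for $\lambda=0$.
\end{itemize}
\end{theorem}

\begin{remark}
The functional $J$ is not convex in general, and (i) fails for $\lambda=0$;
see Section~\ref{sec:ex2}. A step of the iteration in (ii) requires only the
conditional expectations that define $Y$ and the time integral in
\eqref{eq:grad}.
\end{remark}

\subsubsection{Mean-field type game}

Add an ordinary crowd with dynamics $dX_t=u^x_t\,dt+\sigma\,dB^x_t$ and
$X_0=x_0\in L^2(\F_0)$, where $\sigma\in\R$. Let the tagged crowd follow
\eqref{eq:tagged} with control $u^y$. Write $\mu_t=(\mu^x_t,\mu^y_t)$ for the
laws of $X_t$ and $Y_t$. The two planners minimize
\begin{align*}
J^x&=\tfrac12\|u^x\|^2+\int_0^T\cC^x(\mu_t)\,dt+\E[h^x(X_T)],\\
J^y&=\tfrac12\|u^y\|^2+\int_0^T\cC^y(\mu_t)\,dt+\E[h(Y_0)].
\end{align*}
A pair of controls is a Nash equilibrium if neither planner can lower its cost
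by changing its own control.
\begin{itemize}
\item[(G)] The cost $\cC^y:\mathcal P_1^2\to\R$ has a linear derivative $f^y$
in the crowd's own law, that is,
\[
\cC^y(\mu^x,\nu)-\cC^y(\mu^x,\mu^y)=\int_0^1\!\!\int
f^y\big(y,\mu^x,(1-r)\mu^y+r\nu\big)\,(\nu-\mu^y)(dy)\,dr .
\]
Likewise $\cC^x$ has a linear derivative $f^x$ in $\mu^x$. The functions
$f^x,f^y,h^x$ and their spatial gradients are $K$-Lipschitz in all their
arguments, and $h$ is as in (B).
\end{itemize}
The maximum principle of \cite{AD} for this game reads
\begin{equation}\label{eq:smp}
\begin{aligned}
u^x_t&=-\E\Big[\nabla h^x(X_T)+\int_t^T\nabla f^x(X_s,\mu_s)\,ds\,\Big|\,\F_t\Big],\\
u^y_t&=\nabla h(Y_0)+\int_0^t\nabla f^y(Y_s,\mu_s)\,ds .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:game}
Let \textup{(G)} hold, let $\lambda\ne0$ and $\sigma\ne0$, and let $T$ be
arbitrary.
\begin{itemize}
\item[(i)] System \eqref{eq:smp} has a solution. Every solution is a
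mean-field game equilibrium: with $\mu$ frozen, each control is optimal for an
individual whose position cost is $f^x(\cdot,\mu_t)$ or $f^y(\cdot,\mu_t)$,
respectively.
\item[(ii)] If $\cC^x$ is convex in $\mu^x$ and $\cC^y$ is convex in $\mu^y$,
then the Nash equilibria are exactly the solutions of \eqref{eq:smp}. In
particular, one exists.
\item[(iii)] If $\cC^y$ depends only on $\mu^y$, then $J^y$ has a minimizer,
whether or not $\cC^y$ is convex.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:control}. Convexity in (ii) refers to
mixtures of laws. An obstacle cost is linear in the law, so (ii) does not
restrict its shape.

\section{Examples}\label{sec:examples}

\subsection{Hopf formula: the role of the martingale}\label{sec:ex1}

If $F=H(t,y)$, a plan has finite cost only when $v=0$, so $Y$ is a martingale.
If $H$ is also independent of time, the inequality $\E g^*(Y_T)\ge\E g^*(Y_s)$
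bounds the payoff by the time average of
$\E[p\cdot Y_s-g^*(Y_s)+(T-t)H(Y_s)]$. Constant paths then suffice, and
\eqref{eq:hopf} reduces to \eqref{eq:hopf0}.

Deterministic paths do not suffice in general, even in the setting of
\cite{CR}. Take $d=1$, $T=2$, $g(p)=|p|$ and $H(t,y)=(t-1)\min(y^2,1)$. Then
$W(0,0)$ is the supremum of $\E\int_0^2(t-1)Y_t^2\,dt$ over martingales in
$[-1,1]$. Deterministic paths give $0$. The targets
$\xi=\operatorname{sign}(B_{1+\epsilon}-B_1)$ show that $W(0,0)=\frac12$.

\subsection{Optimal control: repulsion from the target}\label{sec:ex2}

A pedestrian must reach the origin and prefers to be deployed there, but is
repelled by it in the meantime. Let $y_T=0$, $f(y)=-\jp{y}$, $h(y)=|y|^2$ and
$T>\pi/2$. For $\lambda\ne0$, Theorem~\ref{thm:control} gives a unique optimal
control. For $\lambda=0$ there is none, as we now show.

Let $m$ be the minimum of $\int_0^T(\frac12|\dot y|^2+f(y))\,dt$ over
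deterministic paths with $y(T)=0$. It is attained, by the direct method. A
minimizer satisfies $\ddot y=\nabla f(y)$ and $\dot y(0)=0$, so it vanishes
identically if $y(0)=0$. The zero path is not a minimizer, because its second
variation is negative in the direction $\eta(t)=\cos(\pi t/2T)\,e_1$. Hence no
minimizer starts at $0$.

Given a control $u$, put $y(t)=-\int_t^Tu_s\,ds$, so that
$Y_t=\E[y(t)|\F_t]$. Since $f$ is strictly concave, Jensen's inequality gives
$J(u)\ge m+\E|Y_0|^2$. If $J(u)=m$, then $Y_0=0$, $Y=y$, and $y$ is almost
surely a minimizer. This is impossible.

On the other hand, let $\bar y$ be a minimizer and let $\varepsilon$ be the
sign of the first coordinate of $B_s$. The control
$u=\varepsilon\,\dot{\bar y}\,1_{[s,T]}$ gives $Y_0=0$ and
$Y_t=\varepsilon\bar y(t)$ for $t\ge s$. Its cost tends to $m$ as
$s\downarrow0$. Thus $\inf J=m$ is not attained, although $u=0$ satisfies the
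maximum principle.

For every $\lambda$, the second variation of $J$ at $u=-\lambda B$ is negative
in the direction $\varepsilon\,\dot\eta\,1_{[s,T]}$ when $s$ is small. The
noise therefore does not make $J$ convex.

\subsection{Mean-field type game: bidirectional flow among obstacles}

Let each running cost be the sum of the terms in Table~\ref{tab:game}, where
all functions are Lipschitz with Lipschitz gradients and $k^x,k^y$ are even.
Let $h^x$ and $h$ be as in (G), and let $\lambda\sigma\neq0$.

\begin{table}[h]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Preference}&\textbf{Ordinary crowd}&\textbf{Tagged crowd}\\
\midrule
Obstacles&$\int a^x\,d\mu^x$&$\int a^y\,d\mu^y$\\[2pt]
Own crowd&$\int(k^x*\mu^x)\,d\mu^x$&$\int(k^y*\mu^y)\,d\mu^y$\\[2pt]
Other crowd&$\int(k^{xy}*\mu^y)\,d\mu^x$&$\int(k^{yx}*\mu^x)\,d\mu^y$\\
\bottomrule
\end{tabular}
\caption{Bidirectional flow among obstacles: components}
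\label{tab:game}
\end{table}

If $k^x$ and $k^y$ are positive definite, for example Gaussian aversion
kernels, Theorem~\ref{thm:game}(ii) gives a Nash equilibrium. No sign or
smallness condition is placed on the other terms. For a tagged group alone,
Theorem~\ref{thm:game}(iii) gives an optimal control also for the attractive
kernel $k^y(y)=\jp{y}$, which keeps the group together.

\section{Concluding remarks and research perspectives}\label{sec:conclusions}

Within class (A), inverse convexity is exactly the condition for a tagged
pedestrian problem to represent the solution for all convex data of quadratic
growth. Class (A) excludes operators with state-dependent or
gradient-dependent diffusion coefficients, such as mean curvature flow. These
are natural next cases. Formula \eqref{eq:hopf} gives a lower bound from any
simulated plan, but it optimizes over processes, and no claim is made about
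its computational cost.

The results on pedestrians use the quadratic energy cost in an essential way.
They do not cover congestion that changes the cost of speed, local dependence
on the density, or pathwise interaction between $X$ and $Y$. The constant in
\eqref{eq:error} cannot stay bounded as $\lambda\to0$, by
Section~\ref{sec:ex2}. Uniqueness and convergence of the iteration are proved
for a single pedestrian, not for the game.

\appendix

\section{Viscosity solutions and standard tools}\label{app:tools}

An upper semicontinuous function is a subsolution of \eqref{eq:pde} if
$\partial_t\varphi+F(t,p,\nabla\varphi,\nabla^2\varphi)\ge0$ wherever a $C^2$
function $\varphi$ touches it locally from above with $0<t<T$. Supersolutions
are lower semicontinuous, are tested from below and satisfy the opposite
inequality. We extend $F$ to negative times by $F(0,\cdot)$, so every
construction below can also be made on $[-1,T]$. The following facts are used.
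\begin{itemize}
\item[(T1)] Consider two solutions of a BSDE with the same driver, uniformly
Lipschitz in $y$. Then $\sup_s\|Y_s-Y'_s\|+\|Z-Z'\|\le C\|Y_T-Y'_T\|$, where
$C$ depends only on $T$ and the Lipschitz constant \cite{EPQ}.
\item[(T2)] Consider a controlled diffusion with finitely many actions,
continuous coefficients and running costs that are Lipschitz in the state, and
a continuous terminal cost of quadratic growth. Its value function is a
continuous viscosity solution of the Bellman equation and has quadratic growth
\cite{Kr80,Ph}.
\item[(T3)] A locally bounded decreasing limit of subsolutions is a
subsolution. Between ordered barriers, Perron's method gives a function whose
upper semicontinuous envelope is a subsolution and whose lower semicontinuous
envelope is a supersolution \cite{CIL}.
\item[(T4)] Let $E$ map a metric space to nonempty closed convex subsets of
$\R^n$, and let it be $c$-Lipschitz for the Hausdorff distance. For any
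$e\in\R^n$, the Steiner point of $E\cap\bar B(e,2\operatorname{dist}(e,E))$ is
a $C_nc$-Lipschitz selection of $E$ \cite[Section~9.4]{AF}. It equals $e$
wherever $e\in E$. This device is applied to epigraphs of Lagrangians in
\cite{FS}.
\end{itemize}

Let $\chi_m(t,p)=e^{\kappa(T-t)}\jp{p}^m$ for $m=2,4$, with $\kappa$ so large
that
\begin{equation}\label{eq:chi}
\partial_t\chi_m+K(1+|p|)|\nabla\chi_m|+K|\nabla^2\chi_m|\le-\chi_m .
\end{equation}
By (A), adding $\gamma\chi_m$ with $\gamma>0$ to a supersolution gives a
strict supersolution.

If $g$ is convex with quadratic growth, its subgradients are $O(\jp{p})$. Its
mollifications then satisfy $|g_\epsilon-g|\le C\epsilon\jp{p}$ and
$|F(t,p,\nabla g_\epsilon,\nabla^2g_\epsilon)|\le C_\epsilon\jp{p}^2$. Hence
the functions
\begin{equation}\label{eq:barriers}
g_\epsilon\pm\big(C\epsilon+C_\epsilon(T-t)\big)\chi_2
\end{equation}
are super- and subsolutions of quadratic growth. Their terminal values enclose
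$g$ and converge to it as $\epsilon\to0$.

\section{Proof of Theorem~\ref{thm:hopf}}\label{app:hopf}

Denote the right-hand side of \eqref{eq:hopf} by $\cW$. The assumptions of
part (i) are in force until the proof of part (ii). We show that $\cW$ lies
below every supersolution and above every subsolution. Both steps pass through
the position variable.

Call $V:[0,T]\times\R^d\to\R$ a \emph{dual subsolution} if it is upper
semicontinuous, convex in $y$, of quadratic growth, and
\begin{equation}\label{eq:D}
\partial_t\psi\ge F(t,\nabla\psi,y,M^{-1})\qquad\text{for all }M>\nabla^2\psi
\end{equation}
wherever $\psi\in C^2$ touches $V$ from above with $0<t<T$. Convexity of $V$
forces $\nabla^2\psi\ge0$ at such a point. Condition (C) allows dual
subsolutions to be smoothed, in the spirit of Krylov \cite{Kr00}.

\begin{lemma}\label{lem:smooth}
Let $V$ be a dual subsolution and $Q_k=[1/k,T-1/k]\times\{|y|\le k\}$. There
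are smooth functions $U_k$, convex in $y$ and of quadratic growth uniformly in
$k$, such that
\begin{itemize}
\item[(a)] $U_k\ge V-1/k$, and $\limsup_kU_k(t_k,y_k)\le V(t,y)$ whenever
$(t_k,y_k)\to(t,y)$;
\item[(b)] on $Q_k$, $\ \partial_tU_k\ge F(t,\nabla U_k,y,M^{-1})-1/k$ for all
$M>\nabla^2U_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $V^\epsilon(t,y)=\max_{s\in[0,T]}\{V(s,y)-(t-s)^2/(2\epsilon)\}$ for
$t\in\R$. Let $U=V^\epsilon*\rho$, where $\rho$ is an even mollifier of radius
$\epsilon$ in $(t,y)$. The function $V^\epsilon+t^2/(2\epsilon)$ is jointly
convex, so $U\ge V^\epsilon-\epsilon/2\ge V-\epsilon/2$. For $y$ in a bounded
set and $t\in[-\epsilon,T+\epsilon]$, any maximizer $s$ satisfies
$|s-t|=O(\sqrt\epsilon)$, and $\nabla V^\epsilon$ is bounded uniformly in
$\epsilon$ by convexity. The growth bound and (a) follow for any sufficiently
small $\epsilon=\epsilon_k\to0$.

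Fix a compact neighborhood $Q$ of $Q_k$ in $(0,T)\times\R^d$ and a matrix
$P>0$. By Alexandrov's theorem, $V^\epsilon$ has a second-order expansion at
almost every $(t,y)\in Q$. Add a small positive quadratic to the Taylor
polynomial and shift it in time by $s-t$. Up to a constant, the result touches
$V$ from above at $(s,y)$, and $0<s<T$ when $\epsilon$ is small. Thus
\eqref{eq:D} gives
\[
\partial_tV^\epsilon\ge
F\big(s,\nabla V^\epsilon,y,(\nabla^2V^\epsilon+P)^{-1}\big)
\qquad\text{a.e.\ in }Q .
\]
Within distance $\epsilon$ of a point $(t_0,y_0)\in Q_k$, we may replace
$(s,y)$ by $(t_0,y_0)$ in the first and third arguments of $F$. By (A), the
error is at most $C_k\epsilon^{1/4}$, independently of $P$.

Now integrate against $\rho$, and use (C) and Jensen's inequality. First
derivatives commute with mollification. The mollified pointwise Hessian is at
most $\nabla^2U$, because the singular part of the Hessian of a convex
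function is nonnegative. Since $F(t,p,y,M^{-1})$ is nonincreasing in $M$, we
obtain
\[
\partial_tU\ge F\big(t_0,\nabla U,y_0,(\nabla^2U+P)^{-1}\big)-C_k\epsilon^{1/4}
\qquad\text{at }(t_0,y_0).
\]
This is (b) for small $\epsilon_k$.
\end{proof}

\begin{lemma}\label{lem:upper}
If $\overline W$ is a supersolution of quadratic growth with
$\overline W(T,\cdot)\ge g$, then $\cW\le\overline W$ for $0<t<T$.
\end{lemma}

\begin{proof}
For $\gamma>0$, let
\[
V(t,y)=\max_p\{p\cdot y-\overline W(t,p)-\gamma\chi_4(t,p)\}.
\]
Because of the quartic term, $V$ is upper semicontinuous and has quadratic
growth. It is convex in $y$, and $V(T,\cdot)\le g^*$.

Let $\psi$ touch $V$ from above at $(t_0,y_0)$, and let
$M>\nabla^2\psi(t_0,y_0)$. A maximizer $p_0$ is a subgradient of
$V(t_0,\cdot)$ at $y_0$, so $p_0=\nabla\psi(t_0,y_0)$. Put
$y(p)=y_0+M^{-1}(p-p_0)$. The function
$\varphi(t,p)=p\cdot y(p)-\psi(t,y(p))$ touches $\overline W+\gamma\chi_4$
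from below at $(t_0,p_0)$. At that point,
\[
\partial_t\varphi=-\partial_t\psi,\qquad\nabla\varphi=y_0,\qquad
\nabla^2\varphi=2M^{-1}-M^{-1}(\nabla^2\psi)M^{-1}\ge M^{-1}.
\]
The supersolution inequality gives \eqref{eq:D}, so $V$ is a dual subsolution.

Take $U_k$ from Lemma~\ref{lem:smooth}. By (b) and \eqref{eq:L}, letting $M$
decrease to $\nabla^2U_k$,
\[
\partial_tU_k+v\cdot\nabla U_k+\tfrac12\nabla^2U_k[z]+L(t,y,v,z)\ge-1/k
\qquad\text{on }Q_k,\text{ for all }v,z .
\]
Consider a plan from time $t$ with finite cost. For large $k$, let $\tau_k$ be
the exit time of $(s,Y_s)$ from $Q_k$. It\^o's formula and (a) give
\[
V(t,Y_t)\le\E\Big[U_k(\tau_k,Y_{\tau_k})
+\int_t^{\tau_k}L(s,Y_s,v_s,Z_s)\,ds\Big]+\frac{1+T}{k}.
\]
We have $\tau_k\to T$ almost surely, and both $\sup_s|Y_s|^2$ and the running
cost are integrable. By (a) and the reverse Fatou lemma, $V(t,Y_t)$ is at most
the cost of the plan. Its payoff is therefore at most
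$p\cdot Y_t-V(t,Y_t)\le\overline W(t,p)+\gamma\chi_4(t,p)$. Let $\gamma\to0$.
\end{proof}

Applying the lemma to the upper barriers \eqref{eq:barriers} on $[-1,T]$ shows
that $\cW\le C\jp{p}^2$ on $[0,T]$. The next lemma is where the freedom to
choose $Z$ is used.

\begin{lemma}\label{lem:V}
For every $\delta\in(0,1)$ there is a dual subsolution $V$ with
$V(T,\cdot)\le g^*$ and
\begin{equation}\label{eq:VW}
p\cdot y-V(t,y)\le\cW(t,p)+C\delta\jp{p}^2\qquad\text{for all }t,p,y,
\end{equation}
where $C$ does not depend on $\delta$.
\end{lemma}

\begin{proof}
\emph{Step 1: regularity of $L$.} Let
\[
\Phi(t,p,y,z)=\inf_{M>0}\{F(t,p,y,M^{-1})+\tfrac12M[z]\},
\]
so that $L=\sup_p\{-p\cdot v-\Phi\}$. The function $\Phi$ is finite, since it
is at least $F(t,p,y,0)$. It is convex in $p$ by (C).

The map $(A,z)\mapsto A^{-1}[z]$ on $\{A>0\}\times\R^{d\times d}$ is convex
and positively homogeneous, hence subadditive. In particular
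$(A+|e|I)^{-1}[z+e]\le A^{-1}[z]+|e|$. By (A), $\Phi$ is uniformly Lipschitz
in $z$, and so
\begin{equation}\label{eq:Lz}
L(t,y,v,z')\le L(t,y,v,z)+C|z-z'| .
\end{equation}

For fixed $z$, the sets $E_z(t,y)=\{(v,\ell):L(t,y,v,z)\le\ell\}$ are
nonempty, closed and convex. Let $(v,\ell)\in E_z(t,y)$ and
$r=K(|t-t'|^{1/2}+|y-y'|)$. By (A),
\[
\Phi(t',p,y',z)\ge-p\cdot v-\ell-r(1+|p|)\qquad\text{for all }p .
\]
The left side is convex in $p$ and the right side is concave, so an affine
function $-p\cdot v'-\ell'$ lies between them. Necessarily $|v'-v|\le r$ and
$\ell'\le\ell+r$, whence $(v',\ell+r)\in E_z(t',y')$. Thus $E_z$ is
$2K$-Lipschitz for the metric $|t-t'|^{1/2}+|y-y'|$.

\emph{Step 2: a countable set of actions.} Fix $(t_0,p_0,y_0,M_0)$ with
$M_0>0$. The convex function $(p,M)\mapsto F(t_0,p,y_0,M^{-1})$ is
nonincreasing in $M$. It therefore has a supporting affine function at
$(p_0,M_0)$ of the form $-p\cdot v_0-\frac12M[z_0]-\ell_0$. Then
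$(v_0,\ell_0)\in E_{z_0}(t_0,y_0)$, and (T4) gives a selection of $E_{z_0}$
through this point. Its Lipschitz constant depends only on $K$ and $d$.

Each such selection defines a continuous minorant of $F(t,p,y,M^{-1})$ that is
exact at the chosen point. By Lindel\"of's theorem, countably many of them
have the same supremum as the whole family. We obtain uniformly Lipschitz
functions $(v_j,\ell_j)$ and constant matrices $z_j$, $j\ge1$, such that
$L(t,y,v_j(t,y),z_j)\le\ell_j(t,y)$ and
\begin{equation}\label{eq:family}
F(t,p,y,M^{-1})=\sup_j\big\{-p\cdot v_j(t,y)-\tfrac12M[z_j]-\ell_j(t,y)\big\}.
\end{equation}
The cost $L$ depends on $z$ only through $zz^\top$ and is nonincreasing in it.
We may therefore enlarge the list, keeping these properties, as follows: with
each $(v_j,\ell_j,z_j)$ and each $b\in\mathbb Q^d$, it also contains
$(v_j,\ell_j,(z_jz_j^\top+bb^\top)^{1/2})$.

\emph{Step 3: a forward problem.} Let
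$G(y)=\min_\xi\{g^*(\xi)+|y-\xi|^2/(2\delta)\}$. This function is convex, has
quadratic growth and is at most $g^*$. The minimizer $\xi(y)$ is Lipschitz in
$y$. For a progressive process $\alpha$ with values in $\{1,\dots,n\}$, in the
filtration used for plans from time $t$, put
\begin{gather*}
d\bar Y_s=v_{\alpha_s}(s,\bar Y_s)\,ds+z_{\alpha_s}\,dB_s,\qquad\bar Y_t=y,\\
c(\alpha)=\E\Big[G(\bar Y_T)+\int_t^T\ell_{\alpha_s}(s,\bar Y_s)\,ds\Big].
\end{gather*}
Let $V_n(t,y)=\inf_\alpha c(\alpha)$ and $V=\inf_nV_n$.

Given $\alpha$, solve the BSDE $dY_s=v_{\alpha_s}(s,Y_s)\,ds+Z_s\,dB_s$ with
$Y_T=\xi(\bar Y_T)$. This defines a plan. Put $r=\|Y_T-\bar Y_T\|$. Then
$\E g^*(Y_T)=\E G(\bar Y_T)-r^2/(2\delta)$. By \eqref{eq:Lz}, the running cost
of the plan is at most
$\ell_{\alpha_s}(s,\bar Y_s)+C|Y_s-\bar Y_s|+C|Z_s-z_{\alpha_s}|$. Hence (T1)
gives
\[
\cW(t,p)\ge p\cdot y-c(\alpha)+\frac{r^2}{2\delta}-C\jp{p}r
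\ge p\cdot y-c(\alpha)-\tfrac12C^2\delta\jp{p}^2,
\]
with $C$ independent of $n$, $\alpha$ and $\delta$. This proves
\eqref{eq:VW}. Taking $p=0$ shows that $V$ is bounded below. Since $V\le V_1$,
it has quadratic growth.

\emph{Step 4: the dual inequality.} By (T2) and (T3), $V$ is upper
semicontinuous, and
\begin{equation}\label{eq:linear}
\partial_t\psi+v_j\cdot\nabla\psi+\tfrac12\nabla^2\psi[z_j]+\ell_j\ge0
\qquad\text{for every }j
\end{equation}
wherever $\psi$ touches $V$ from above with $-1<t<T$. Letting $b$ become large
in the enlarged list shows that $\nabla^2\psi\ge0$ at such points.

It follows that $V(t,\cdot)$ is convex for $0\le t<T$. Otherwise there are a
segment and an affine function $a$ such that $V(t,\cdot)-a$ is larger at an
interior point than at both ends. Choose coordinates $y=(y_1,y')$ with the
segment in $\{y'=0\}$. For small $\epsilon$ and large $N$, the function
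\[
V(s,y)-a(y)+\epsilon y_1^2-N\big(|s-t|^2+|y'|^2\big)
\]
has a local maximum near the interior of the segment. There the test function
has $\partial_{11}\psi=-2\epsilon$, a contradiction. Finally $V(T,\cdot)=G$ is
convex, and \eqref{eq:linear} and \eqref{eq:family} give \eqref{eq:D}.
\end{proof}

\begin{lemma}\label{lem:lower}
If $\underline W$ is a subsolution of quadratic growth with
$\underline W(T,\cdot)\le g$, then $\underline W\le\cW$ for $0<t<T$.
\end{lemma}

\begin{proof}
Fix $\delta,\gamma\in(0,1)$. Take $V$ from Lemma~\ref{lem:V} and $U_k$ from
Lemma~\ref{lem:smooth}. By convexity, $|\nabla U_k|\le C_1\jp{y}$ uniformly in
$k$. Put
\[
\tilde U_k=U_k+a(t)\jp{y}^2,\qquad a(t)=\eta\,e^{c(t-T)},\quad0<\eta\le1 .
\]
By (A), replacing $\nabla U_k$ by $\nabla\tilde U_k$ in the second argument of
$F$ changes $F$ by at most $C_2a(t)\jp{y}^2$, where $C_2$ depends only on $K$
and $C_1$. Choose $c=C_2$. Then Lemma~\ref{lem:smooth}(b), with
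$M=\nabla^2\tilde U_k$, gives
\[
\partial_t\tilde U_k\ge
F\big(t,\nabla\tilde U_k,y,(\nabla^2\tilde U_k)^{-1}\big)-1/k
\qquad\text{on }Q_k .
\]

Let $w_k(t,\cdot)$ be the Legendre transform of $\tilde U_k(t,\cdot)$. It is
smooth, because $\tilde U_k$ is smooth and uniformly convex in $y$. At
$p=\nabla\tilde U_k(t,y)$ we have $\nabla w_k=y$,
$\nabla^2w_k=(\nabla^2\tilde U_k)^{-1}$ and
$\partial_tw_k=-\partial_t\tilde U_k$. Therefore
\begin{equation}\label{eq:wk}
\partial_tw_k+F(t,p,\nabla w_k,\nabla^2w_k)\le1/k
\qquad\text{whenever }(t,\nabla w_k)\in Q_k .
\end{equation}
Moreover $|\nabla w_k|\le(|p|+C_1)/(2a(0))$, and $w_k\ge-\tilde U_k(t,0)$ is
bounded below uniformly in $k$.

We claim that, if $\eta$ is small, then for all large $k$,
\begin{equation}\label{eq:claim}
\underline W-w_k-\gamma\chi_4-\gamma/t\le0\qquad\text{on }(0,T]\times\R^d .
\end{equation}
Otherwise, along a subsequence, the left side has a positive maximum at points
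$(t_k,p_k)$ in a fixed compact subset of $(0,T]\times\R^d$. If $k$ is large
and $t_k\le T-1/k$, then \eqref{eq:wk} applies at $(t_k,p_k)$. Together with
the subsolution inequality and \eqref{eq:chi}, it gives $0\le1/k-\gamma$,
which is false. So $t_k\to T$, and we may assume that $p_k\to\bar p$.

Take $y\in\partial g(\bar p)$, so that $\jp{y}\le C_g\jp{\bar p}$. By
Lemma~\ref{lem:smooth}(a),
\[
\liminf_kw_k(t_k,p_k)\ge\bar p\cdot y-g^*(y)-\eta\jp{y}^2
\ge g(\bar p)-\eta C_g^2\jp{\bar p}^2 .
\]
Since $\limsup_k\underline W(t_k,p_k)\le g(\bar p)$, positivity of the maxima
implies $\gamma\jp{\bar p}^4\le\eta C_g^2\jp{\bar p}^2$. This is false when
$\eta<\gamma/C_g^2$, which proves the claim.

By Lemma~\ref{lem:smooth}(a) and \eqref{eq:VW},
$w_k\le\cW+C\delta\jp{p}^2+1/k$. Insert this in \eqref{eq:claim}, let
$k\to\infty$, and then let $\gamma,\delta\to0$.
\end{proof}

\begin{proof}[Proof of part \textup{(i)}]
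Apply Perron's method on $[-1,T]$ with the barriers \eqref{eq:barriers}. Both
envelopes of the resulting function have quadratic growth and equal $g$ at
time $T$. By Lemmas~\ref{lem:upper} and \ref{lem:lower}, the upper envelope is
at most $\cW$ and the lower envelope is at least $\cW$ on $(-1,T)$. Also
$\cW(T,\cdot)=g^{**}=g$. Hence $\cW$ is a continuous solution on $[0,T]$. The
same two lemmas give uniqueness.
\end{proof}

\begin{proof}[Proof of part \textup{(ii)}]
Let $W$ be a continuous solution of quadratic growth that equals a quadratic
polynomial $g$ at time $\tau$. Fix $p_0$, and put
$F_0=F(\tau,p_0,\nabla g(p_0),\nabla^2g)$. We first show that
\begin{equation}\label{eq:expansion}
W(\tau-s,p_0)=g(p_0)+sF_0+o(s)\qquad\text{as }s\downarrow0 .
\end{equation}
Given $\epsilon>0$, choose $N$ such that
$|F(\tau,p,\nabla g(p),\nabla^2g)-F_0|\le\epsilon+N|p-p_0|^4$ for all $p$.
With $s=\tau-t$, put
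\[
w^\pm=g+sF_0\pm s\big(\epsilon+N|p-p_0|^4\big)\pm N's^2\chi_4\pm N's^{3/2}\chi_4 .
\]
By (A), the change of time in $F$ and the spatial derivatives of the third
term cause an error of at most $C_N(s+s^{1/2})\jp{p}^4$. By \eqref{eq:chi},
$w^+$ is a supersolution and $w^-$ is a subsolution when $N'$ is large. Then
$W-w^+-\gamma\chi_4-\gamma/t$ cannot have a positive maximum on
$(0,\tau]\times\R^d$, for any $\gamma>0$. So $W\le w^+$, and likewise
$W\ge w^-$. This proves \eqref{eq:expansion}.

Now fix $y_0$ and two pairs $(p_0,M_0)$, $(p_1,M_1)$ with $M_0,M_1>0$. Let
$(p_{1/2},M_{1/2})$ be their midpoint. For $i\in\{0,\frac12,1\}$, define $g_i$
by
\[
g_i^*(y)=p_i\cdot(y-y_0)+\tfrac12(y-y_0)^\top M_i(y-y_0).
\]
Then $g_i(p_i)=p_i\cdot y_0$, $\nabla g_i(p_i)=y_0$ and
$\nabla^2g_i=M_i^{-1}$. The payoff of each plan is affine in $(p,g^*)$, so the
corresponding solutions satisfy
\[
W_{1/2}(t,p_{1/2})\le\tfrac12W_0(t,p_0)+\tfrac12W_1(t,p_1),
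\]
with equality at $t=\tau$. By \eqref{eq:expansion}, the map
$(p,M)\mapsto F(\tau,p,y_0,M^{-1})$ is midpoint convex. Continuity of $F$
gives (C).
\end{proof}

\section{Proofs of Theorems~\ref{thm:control} and \ref{thm:game}}
\label{app:control}

\begin{lemma}\label{lem:field}
Let \textup{(B)} hold and $\lambda\ne0$. For each $y_T\in\R^d$, the gradient
$\Theta=\nabla W$ of the solution of \eqref{eq:dual} is of class $C^{1,2}$, is
monotone in $p$, and satisfies
\begin{equation}\label{eq:Theta}
\partial_t\Theta+\tfrac{\lambda^2}{2}\Delta\Theta
=-p+\nabla\Theta\,\nabla f(t,\Theta),\qquad\Theta(T,\cdot)=y_T .
\end{equation}
It is Lipschitz in $(p,y_T)$, with a constant depending only on
$K,T,d,\lambda$.
\end{lemma}

\begin{proof}
Let $\Gamma_r$ be the centered Gaussian density with covariance $\lambda^2rI$.
Consider the equation
\[
\theta(t,\cdot)=-\int_t^T\nabla\Gamma_{s-t}*\phi(s,\cdot)\,ds,\qquad
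\phi(s,p)=f\big(s,\,y_T+(T-s)p+\theta(s,p)\big),
\]
for a bounded continuous function $\theta$. Since
$\int|\nabla\Gamma_r|\le Cr^{-1/2}$, the right side is a contraction for the
norm $\sup_{t,p}e^{-\beta(T-t)}|\theta(t,p)|$ when $\beta$ is large. A
translation in $p$, or a change of $y_T$, perturb the equation only by a
bounded shift inside $f$. The contraction estimate therefore shows that the
fixed point is Lipschitz in $(p,y_T)$, with a constant of the stated form.

Now $\nabla\phi$ is bounded, so $\nabla\theta$ is continuous, and H\"older in
$p$ uniformly in $t$. The same then holds for $\nabla\phi$, and standard heat
kernel estimates give $\theta\in C^{1,2}$. Hence
\[
W=p\cdot y_T+\tfrac12(T-t)|p|^2+\tfrac14\lambda^2d(T-t)^2
-\int_t^T\Gamma_{s-t}*\phi(s,\cdot)\,ds
\]
is a classical solution of \eqref{eq:dual} of quadratic growth, with
$\nabla W=y_T+(T-t)p+\theta$. Differentiation gives \eqref{eq:Theta}. By
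Corollary~\ref{cor:HJ}, $W$ is convex in $p$, so $\Theta$ is monotone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:control}]
We use $\Theta$, evaluated at the $\F_0$-measurable target, as a decoupling
field in the sense of \cite{MPY}. Given $u$, put $r=\nabla J(u)$ and
$P=-q-\lambda B$. With $\mathcal M$ denoting a square-integrable martingale
that may change from line to line,
\[
dP_t=-\nabla f(t,Y_t)\,dt-\lambda\,dB_t,\qquad
dY_t=(r_t-P_t)\,dt+d\mathcal M_t .
\]
By \eqref{eq:Theta} and It\^o's formula, $e_t=Y_t-\Theta(t,P_t)$ satisfies
$e_T=0$ and
\[
de_t=\Big(r_t+\nabla\Theta(t,P_t)
\big(\nabla f(t,Y_t)-\nabla f(t,\Theta(t,P_t))\big)\Big)dt+d\mathcal M_t .
\]
Thus $\|e_t\|\le\int_t^T(\|r_s\|+C\|e_s\|)\,ds$, and Gronwall's lemma gives
\begin{equation}\label{eq:e}
\sup_t\|e_t\|\le C\|r\| .
\end{equation}

Let $\delta$ denote differences between the quantities associated with $u$ and
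$u'$. Recall that $P_0=-\nabla h(Y_0)$, that $h$ is convex with $K$-Lipschitz
gradient, and that $\Theta(0,\cdot)$ is monotone. Therefore
\[
|\delta P_0|^2\le-K\,\delta P_0\cdot\delta Y_0\le-K\,\delta P_0\cdot\delta e_0,
\]
and so $|\delta P_0|\le K|\delta e_0|$. Furthermore,
$|\delta P_t|\le|\delta P_0|+C\int_0^t(|\delta P_s|+|\delta e_s|)\,ds$ and
$\delta u=\delta r-\delta P$. Gronwall's lemma and \eqref{eq:e} give
\eqref{eq:error}.

The functional $J$ is bounded below, because $f$ is Lipschitz and $h$ has an
affine minorant. A gradient step of size $1/\Lambda$ lowers $J$ by at least
$\|\nabla J(u)\|^2/(2\Lambda)$. Consequently,
\begin{equation}\label{eq:descent}
\|\nabla J(u)\|^2\le2\Lambda\big(J(u)-\inf J\big).
\end{equation}
By \eqref{eq:error}, every minimizing sequence is Cauchy and $\nabla J$ has at
most one zero. This proves (i).

Next,
$J(u)-J(\hat u)\le\frac\Lambda2\|u-\hat u\|^2\le\frac12\Lambda C^2\|\nabla J(u)\|^2$.
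As in \cite{Po}, each step then multiplies $J-J(\hat u)$ by at most
$1-(\Lambda C)^{-2}$. Together with \eqref{eq:descent} and \eqref{eq:error},
this proves (ii).

At the optimum $e=0$. Hence $Y=\nabla W(t,P)$, the total velocity is $v=-P$,
$Z=-\lambda\nabla^2W(t,P)$ and $Z^x=0$. By \eqref{eq:dual},
\[
d\big(W(t,P_t)-P_t\cdot Y_t\big)
=\Big(\tfrac12|v_t|^2+f(t,Y_t)+\lambda\tr Z_t\Big)dt+d\mathcal M_t ,
\]
and $W(T,P_T)-P_T\cdot Y_T=0$. Using \eqref{eq:energy} and
$h(Y_0)=-P_0\cdot Y_0-h^*(-P_0)$, we find
\[
J(\hat u)=\tfrac14\lambda^2dT^2-\E\big[W(0,P_0)+h^*(-P_0)\big].
\]
Since $\nabla W(0,P_0)=Y_0\in\partial h^*(-P_0)$, the point $P_0$ minimizes
the strongly convex function in \eqref{eq:value}.

It remains to treat $\lambda=0$. Subtract $\frac14\lambda^2dT^2$ from both
sides of \eqref{eq:value}. Parametrized by $v$, the left side is an infimum of
affine functions of $\lambda$, by \eqref{eq:energy}. The right side is also
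concave in $\lambda$, because $W(0,p)$ is jointly convex in $(p,\lambda)$ by
Corollary~\ref{cor:HJ}. Both sides are finite, hence continuous in $\lambda$,
and so they agree at $\lambda=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
For a continuous flow $\mu:[0,T]\to\mathcal P_1^2$, let $J^x_\mu$ and
$J^y_\mu$ be the costs of individuals whose position costs are frozen at
$\mu$. Assume first that $\mu$ is $\frac12$-H\"older in time. Then
Theorem~\ref{thm:control} applies to $J^y_\mu$.

The estimate \eqref{eq:error} also holds for $J^x_\mu$, by the classical
decoupling argument. The viscous Burgers system
\[
\partial_t\Theta^x+\tfrac{\sigma^2}{2}\Delta\Theta^x+\nabla\Theta^x\,\Theta^x
=\nabla f^x(\cdot,\mu_t),\qquad\Theta^x(T,\cdot)=-\nabla h^x,
\]
has a solution that is classical for $t<T$, bounded by $K(1+T)$, and Lipschitz
in space with a constant depending only on $K,T,d,\sigma$ \cite{MPY,De}. The
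gradient of $J^x_\mu$ is $r=u^x-q^x$, where $q^x$ is the right side of the
first line of \eqref{eq:smp}. The process $e=q^x-\Theta^x(t,X)$ satisfies
$e_T=0$ and $de=-\nabla\Theta^x\,(r+e)\,dt+d\mathcal M$, so \eqref{eq:e}
holds. Since $u^x=\Theta^x(t,X)+e+r$, Gronwall's lemma applied to $X$ gives
\eqref{eq:error}.

Let $\hat u(\mu)$ be the pair of minimizers. The gradients of the frozen costs
are Lipschitz in $\mu$ for the uniform distance. By \eqref{eq:error}, so is
$\hat u(\mu)$. Comparison with the zero control bounds $\|\hat u(\mu)\|$
uniformly in $\mu$, and $Z=-\lambda\nabla\Theta$ is uniformly bounded by
Lemma~\ref{lem:field}. Hence there is a constant $R$, independent of $\mu$,
such that the optimal paths satisfy
\begin{equation}\label{eq:R}
\|X_t\|,\ \|Y_t\|\le R,\qquad\|X_t-X_s\|,\ \|Y_t-Y_s\|\le R|t-s|^{1/2}.
\end{equation}
None of these constants involves the H\"older constant of $\mu$. By
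mollification in time, \eqref{eq:error}, the Lipschitz property of $\hat u$
and \eqref{eq:R} extend to all continuous flows.

(i) Let $\mathcal K$ be the set of flows whose two components have second
moments at most $R^2$ and are $\frac12$-H\"older with constant $R$. This set
is convex, and it is compact by the Arzel\`a--Ascoli theorem. The map from
$\mu$ to the flow generated by $\hat u(\mu)$ is continuous and takes values in
$\mathcal K$. Schauder's theorem gives a fixed point, which solves
\eqref{eq:smp}. For any solution of \eqref{eq:smp}, the gradients of the
frozen costs vanish, so the controls equal $\hat u(\mu)$ by \eqref{eq:error}.

(ii) By (G), the gradient of each planner's cost in its own control is the
gradient of the frozen cost at the current flow. Every Nash equilibrium
therefore solves \eqref{eq:smp}. Conversely, let $(u^x,u^y)$ solve
\eqref{eq:smp}, with flow $\mu$. Convexity gives
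\[
\cC^y(\mu^x_t,\nu)-\cC^y(\mu_t)\ge\int f^y(y,\mu_t)\,(\nu-\mu^y_t)(dy)
\qquad\text{for all }\nu\in\mathcal P_1 .
\]
A deviation from $u^y$ to $u$ thus raises $J^y$ by at least
$J^y_\mu(u)-J^y_\mu(u^y)$, which is nonnegative by (i). The same argument
applies to $J^x$.

(iii) The cost $J^y$ is bounded below and has a Lipschitz gradient. By
\eqref{eq:descent}, its gradient tends to zero along a minimizing sequence
$u^n$. Let $\mu^n$ be the corresponding tagged flows. Estimate
\eqref{eq:error} for $J^y_{\mu^n}$ gives $\|u^n-\hat u^y(\mu^n)\|\to0$. By
\eqref{eq:R}, the flows $\mu^n$ approach a compact set, so a subsequence
converges uniformly to some $\mu$. Along it, $u^n\to\hat u^y(\mu)$ in norm,
and the limit minimizes $J^y$.
\end{proof}

\end{document}
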